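# Gradient Clipping Can Accelerate Distributed Saddle Avoidance Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping never lengthens a step, so it is not evident that it can speed up the escape from a saddle point. We prove that in distributed optimization it can, by a factor exponential in the number of agents $N$. We analyze a recently proposed clipped gradient tracking algorithm without changing its update. With clipping, the algorithm needs no upper bound on its stepsize on any admissible directed graph. It finds an $\epsilon$-second-order stationary point in $\tilde O(\sqrt d\,\epsilon^{-2})$ iterations, with a network factor that does not involve the overlap of the two Perron vectors. Without clipping, its worst-case complexity is governed by the reciprocal of that overlap. Consequently, in fixed dimension, clipping saves a factor $\tilde\Omega(N)$ on doubly stochastic expanders. On a weighted path it reduces the cost from $\Omega(2^NN^{-1}\epsilon^{-2})$ to $\tilde O(N^2\epsilon^{-2})$, however the unclipped stepsize and noise are tuned.

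## 1 Introduction

A network of $N$ agents seeks an approximate local minimizer of

$$F(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\mathbb R^d,$$

where only agent $i$ can evaluate $\nabla f_i$. In gradient tracking, every agent maintains an estimate of the global gradient and steps along it.

The source paper, *Gradient Clipping Accelerates Saddle Avoidance in Distributed Optimization* (Anonymous), clips this estimate and injects noise periodically. It states an $O(\epsilon^{-3})$ bound for reaching a second-order stationary point. It gives no lower bound for the unclipped method, so it does not establish that clipping is responsible for a speedup. Its theory also uses a stepsize of order $\epsilon$, whereas its experiments gain by using stepsizes at which the unclipped method diverges.

We study the comparison made in those experiments: the same algorithm, with clipping on or off, each with its own tuning. Without clipping, the agent with the largest curvature caps the common stepsize. The agents that dominate the consensus may meanwhile hold an exponentially small multiple of the gradient. Clipping permits a stepsize large enough for the second group while bounding the motion of the first.

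### 1.1 Our Contributions

- **Stability for every stepsize.** Theorem 4.1 is a first-order bound valid for all stepsizes and thresholds. On doubly stochastic networks it depends on the average local smoothness instead of the largest.
- **Saddle avoidance beyond the stability limit.** Theorem 4.4 gives a second-order guarantee even when the linearized algorithm is unstable. Only the global objective needs a Lipschitz Hessian.
- **The complexity without clipping.** Theorem 4.5 is a lower bound, on one instance, for every stepsize, noise amplitude and noise period. Theorem 4.6 matches it on the networks considered here, up to mixing-time and logarithmic factors. It also improves the source paper's exponent from 3 to 2 with only polylogarithmic dependence on $d$.
- **Linear and exponential separations.** Corollary 4.7 combines these bounds. To our knowledge, it is the first proof that clipping improves the dependence of a distributed algorithm on its network.

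### 1.2 Related Work

**Distributed Optimization.** The unclipped iteration is the AB/push-pull method (Xin & Khan, 2018; Pu et al., 2020). Changing the method gives other remedies for imbalance. Push-sum transmits an additional weight (Nedić et al., 2017), and repeated gossip between gradient steps reduces the effect of local smoothness (Ye et al., 2023). Our lower bound does not cover these variants.

**Saddle-Point Avoidance.** Distributed second-order guarantees appear in Daneshmand et al. (2020), Tziotis et al. (2020), Vlaski & Sayed (2021), and Xian & Huang (2023). We use the coupling argument of Jin et al. (2021). Applying it uniformly over bounded gradient errors is an idea of Yin et al. (2019).

**Gradient Normalization and Clipping.** Levy (2016) uses normalization to escape saddles, and Murray et al. (2019) treat normalized flow as a time change of gradient flow. Our one-step descent inequality is of the kind in Cutkosky & Mehta (2020). Yu et al. (2025) and Mei & Zhang (2026) use bounded steps in gradient tracking to obtain first-order guarantees. Zhang et al. (2020) show that clipping accelerates centralized descent under generalized smoothness, whereas our objectives are globally smooth. He & Jiang (2026) and Liu et al. (2026) obtain the centralized first-order exponent $7/4$ from clipped, varying stepsizes. Here all parameters are constant, and the gain is in the network dependence.

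## 2 Problem Formulation and Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the largest absolute row and column sums. The symbols $O$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides polylogarithmic factors.

### 2.2 Distributed Optimization

The network assumption is that of the source paper.

**Assumption 2.1.** $R$ is row-stochastic, $C$ is column-stochastic, and both have positive diagonals. The graph of $R$ has a spanning tree, and the graph of $C$ is strongly connected.

Thus $R^s\to\mathbf 1\phi^\top$ and $C^s\to\pi\mathbf 1^\top$ for probability vectors $\phi\ge0$ and $\pi>0$. Put

$$v=N\pi,\qquad \mu=\phi^\top\pi,\qquad \kappa=\max_i\phi_i/\pi_i,\qquad \tilde C_{ij}=C_{ij}\pi_j/\pi_i .$$

The *mixing time* $\tau$ is the least positive integer for which $\|R^\tau-\mathbf 1\phi^\top\|_\infty$, $\|C^\tau-\pi\mathbf 1^\top\|_1$ and $\|\tilde C^\tau-\mathbf 1\pi^\top\|_\infty$ are all at most $1/2$.

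**Assumption 2.2.** Each $\nabla f_i$ is $L_i$-Lipschitz, and $L=\frac1N\sum_iL_i$. The agents start at a common point $x^0$ with $F(x^0)-F_*\le\Delta$, where $F_*=\inf F$.

**Assumption 2.3.** $\nabla^2F$ is $\rho$-Lipschitz.

Assumptions 2.1 and 2.2 are in force throughout. For a nonnegative vector $a$, define

$$\langle a\rangle=\min\Big\{\frac\kappa N\sum_ja_j,\ \max_j\frac{a_j}{v_j}\Big\},$$

which is at least the mean of $a$. Set

$$\hat L=\langle(L_j)_j\rangle,\qquad \hat G=\langle(\|\nabla f_j(x^0)\|)_j\rangle,\qquad \Lambda=272\,\tau^2\hat L .$$

If $\phi=\pi$, then $\hat L=L$. This covers doubly stochastic weights and the choice $C=R^\top$ in the source paper's directed experiment.

### 2.3 Saddle Points

A point $x$ is an *$(\epsilon,\gamma)$-second-order stationary point* (SOSP) if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))>-\gamma$. For $\gamma=\sqrt{\rho\epsilon}$ we call it an $\epsilon$-SOSP. An *$\epsilon$-strict saddle point* has gradient norm at most $\epsilon$ but is not an $\epsilon$-SOSP.

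## 3 The Clipped Gradient Tracking Algorithm

**Algorithm 1** (source paper). Set $x_i^0=x^0$ and $y_i^0=\nabla f_i(x^0)$. For $k\ge0$,

$$x_i^{k+1}=\sum_jR_{ij}x_j^k-\alpha\min\Big\{1,\frac{c_0}{\|y_i^k\|}\Big\}y_i^k+\theta_k\xi_i^k,$$

$$y_i^{k+1}=\sum_jC_{ij}y_j^k+\nabla f_i(x_i^{k+1})-\nabla f_i(x_i^k).$$

The $\xi_i^k\sim\mathcal N(0,I/d)$ are independent. The amplitude $\theta_k$ equals $\theta$ at positive multiples of $K_0$ and is zero otherwise. The unclipped algorithm is the case $c_0=\infty$.

As in the source paper, progress is measured at $\bar x^k=\sum_i\phi_ix_i^k$. We write $g_k=\nabla F(\bar x^k)$ and $D_k=\max_i\|x_i^k-\bar x^k\|$. The largest possible gradient step has length $\eta=\alpha c_0$. *Period $m$* consists of the iterations $mK_0\le k<(m+1)K_0$ and starts at $z_m=\bar x^{mK_0}$.

## 4 Theoretical Analysis

All proofs are in the Appendix. They use no result of the source paper.

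### 4.1 Consensual Convergence to a First-order Stationary Point

**Theorem 4.1.** Let $\theta=0$. For all $\alpha,c_0\in(0,\infty)$, we have $D_k\le8\tau\eta$ and

$$\frac1K\sum_{k<K}\|g_k\|\le\frac{\Delta}{\eta K}+3\Lambda\eta+\kappa c_0+\frac{16\tau\hat G}{K}.$$

For fixed $\eta$, the bound improves as $\alpha$ grows.

### 4.2 Saddle Avoidance and Convergence to a Second-order Stationary Point

**Definition 4.2 (Parameter Choices).** Let $\sqrt{\rho\epsilon}\le\gamma\le L$ and $\Delta\ge\epsilon\gamma/\rho$. For a sufficiently large absolute constant $C_0$, put

$$Q=2Nd\tau\Big(1+\frac{\hat G}\epsilon\Big)\frac{\hat L\Delta}{\epsilon^2},\qquad \chi=\lceil C_0\log Q\rceil,\qquad \epsilon_0=\min\Big\{\epsilon,\frac{\gamma^2}{\rho\chi^4}\Big\},$$

$$\ell=\frac{\gamma}{\rho\chi^2},\qquad a=\frac{\sqrt{\epsilon_0/\rho}}{\chi^2},\qquad w=\frac a{4\chi\sqrt d},\qquad \delta=\min\Big\{\frac{\epsilon_0}8,\frac{\gamma w}{\chi^2}\Big\}.$$

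Choose

$$K_0=2\Big\lceil\frac{2\Lambda\ell}\delta\Big\rceil,\qquad \eta=\frac\ell{K_0},\qquad \theta=\frac a{2\chi\|\phi\|},\qquad M=\Big\lceil\frac{800\Delta}{\epsilon_0\ell}\Big\rceil .$$

Take any $c_0\in(0,\delta/(4\kappa)]$ and $\alpha=\eta/c_0$.

Let $\mathcal A$ be the event that every injection in periods $1,\dots,M$ satisfies $\max_i\|\xi_i\|\le\chi$ and $\|\sum_i\phi_i\xi_i\|\le\chi\|\phi\|$.

**Theorem 4.3 (Escaping Saddle Points).** Under Assumption 2.3 and Definition 4.2, if $1\le m\le M$ and $\lambda_{\min}(\nabla^2F(z_m))\le-\gamma/2$, then

$$\mathbb E[F(z_{m+1})\mid\text{past},\mathcal A]\le F(z_m)-\epsilon_0\ell .$$

**Theorem 4.4 (Converging to a Second-order Stationary Point).** Under Assumption 2.3 and Definition 4.2, with probability at least $9/10$ there is an index

$$k\le O\Big(\frac{\tau^2\hat L\Delta}{\epsilon^2}\Big)+\tilde O\Big(\frac{\tau^2\hat L\Delta\sqrt{\rho d}}{\gamma\,\epsilon^{3/2}}\Big)$$

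at which $\bar x^k$ is an $(\epsilon,\gamma)$-SOSP and $D_k\le\epsilon/L$.

For an $\epsilon$-SOSP the bound is $\tilde O(\sqrt d\,\tau^2\hat L\Delta/\epsilon^2)$. For fixed $\gamma$ and $\epsilon\to0$, saddle avoidance adds only a lower-order term.

### 4.3 The Same Algorithm without Clipping

**Theorem 4.5 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Suppose $\phi>0$, put $b=\max_j(\phi^\top C)_j/\phi_j$, and let

$$\epsilon\le c\min\big\{L_0^2/\rho,\ (\rho\Delta^2)^{1/3},\ \sqrt{L_0\Delta\phi_1/\mu}\big\}.$$

There is an instance in $\mathbb R^4$ satisfying Assumptions 2.2 and 2.3, with $L_1=NL_0$ and $L_i=v_iL_0$ for $i>1$, whose starting point is an $\epsilon$-strict saddle. On this instance, for $c_0=\infty$ and **every** $\alpha>0$, $\theta\ge0$ and $K_0\ge1$,

$$\mathbb P\Big(\bar x^k\text{ is an }\epsilon\text{-SOSP for some }k\le\frac{c\,L_0\Delta}{b\,\mu\,\epsilon^2}\Big)\le\frac18 .$$

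**Theorem 4.6 (Upper Bound).** Suppose each $\nabla^2f_i$ is $\rho_i$-Lipschitz, where the $\rho_i$ have mean $\rho$. Let $\gamma=\sqrt{\rho\epsilon}\le L$, $\zeta=\frac1N\sum_i\|\nabla f_i(x^0)\|$ and $\Delta\ge\epsilon\gamma/\rho+\zeta^2/L$. With $c_0=\infty$ and suitable $\alpha,\theta,K_0$, the average visits an $\epsilon$-SOSP within

$$\tilde O\Big(\frac{\tau^3L\Delta}{\mu\,\epsilon^2}\Big)$$

iterations with probability at least $9/10$. The hidden logarithms include those of $d$ and $1/\mu$.

Define the *drifting path* as follows. Let $P$ be the walk on $\{1,\dots,N\}$, $N\ge2$, that moves left with probability $1/2$ and right with probability $1/4$. It stays put otherwise, and also when a move is blocked. Set $C=P^\top$ and $R_{ij}=P_{N+1-i,N+1-j}$. In both matrices, each agent gives weight $1/2$ to its right neighbor and $1/4$ to its left neighbor.

**Corollary 4.7 (Acceleration by Clipping).** On the instance of Theorem 4.5, the number of iterations needed to reach an $\epsilon$-SOSP with probability $9/10$ is as in Table 1.

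**Table 1:** Iterations, in units of $L_0\Delta/\epsilon^2$.

| Network | Without clipping, best tuning | With clipping |
|---|---|---|
| Any doubly stochastic network | $\Omega(N)$ | $\tilde O(\tau^2)$ |
| Doubly stochastic, $\tau=O(\log N)$ | $\tilde\Theta(N)$ | $\tilde O(1)$ |
| Drifting path | $\Omega(2^N/N)$ and $\tilde O(2^NN^{O(1)})$ | $\tilde O(N^2)$ |

The clipped bounds are not special to the hard instance. In fixed dimension, the first two rows hold whenever $L=O(L_0)$, and the last holds whenever $L_i=O(v_iL_0)$ for all $i$.

## 5 Conclusions

Clipping the tracker can turn exponential-time saddle avoidance into polynomial time, with no extra messages or memory. The gain comes from stepsizes above the stability limit of gradient tracking.

Our results concern exact gradients and a common constant stepsize. The exponential separation uses local curvatures that scale with the Perron weights. Whether the factor $\sqrt d$ in Theorem 4.4 is necessary remains open.

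# Appendix

## A Preliminary Results

Put $q=2^{-1/\tau}$, so that $q\ge1/2$ and $(1-q)^{-1}\le2\tau$. Each of the three norms defining $\tau$ is submultiplicative in the exponent and at most 2. At exponent $s\ge0$, each is therefore at most $4q^s$.

Define the tracking error $\mathcal E_k=\sum_i\phi_i\|y_i^k/v_i-g_k\|$.

**Lemma A.1.** Let $n_t=\max_i\|\theta_t\xi_i^t\|$. Both $\mathcal E_k$ and $LD_k$ are at most

$$\Lambda\eta+4q^k\hat G+68\hat L\sum_{t<k}(k-t)q^{k-1-t}n_t .$$

*Proof.* Apart from mixing, iteration $t$ moves each agent by at most $b_t=\eta+n_t$. Unrolling the update gives

$$D_k\le4\sum_{t<k}q^{k-1-t}b_t.\tag{1}$$

Hence

$$V_k:=\max_i\|x_i^{k+1}-x_i^k\|\le b_k+2D_k\le16\sum_{t\le k}q^{k-t}b_t.$$

Let $G_j^k=\nabla f_j(x_j^k)$, $G_j^{-1}=0$ and $\bar G^k=\frac1N\sum_jG_j^k$. Unrolling the tracker gives

$$\frac{y_i^k}{v_i}-\bar G^k=\frac1N\sum_{s=0}^k\sum_j\Big(\frac{(C^s)_{ij}}{\pi_i}-1\Big)(G_j^{k-s}-G_j^{k-s-1}).$$

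For every nonnegative vector $a$,

$$\frac1N\sum_{i,j}\phi_i\Big|\frac{(C^s)_{ij}}{\pi_i}-1\Big|a_j\le4q^s\langle a\rangle .$$

For the first expression in $\langle a\rangle$, use $\phi_i\le\kappa\pi_i$ and sum over $i$. For the second, rewrite the left side as $\sum_{i,j}\phi_i|(\tilde C^s)_{ij}-\pi_j|\,a_j/v_j$ and sum over $j$.

Since $\|\bar G^k-g_k\|\le LD_k$,

$$\mathcal E_k\le LD_k+4q^k\hat G+4\hat L\sum_{s<k}q^sV_{k-1-s}\le4q^k\hat G+68\hat L\sum_{t<k}(k-t)q^{k-1-t}b_t .$$

Finally, $\sum_{s\ge0}(s+1)q^s\le4\tau^2$. ∎

**Lemma A.2.** Let $p_k=\sum_i\phi_iy_i^k/\max\{c_0,\|y_i^k\|\}$. Then $\bar x^{k+1}=\bar x^k-\eta p_k+\theta_k\sum_i\phi_i\xi_i^k$, with $\|p_k\|\le1$ and

$$\big\|\,\|g_k\|p_k-g_k\big\|\le2\mathcal E_k+\kappa c_0 .$$

*Proof.* Only the last inequality needs proof. Put $u=y_i^k/v_i$ and $m=\max\{c_0/v_i,\|u\|\}$. Then

$$\|g_k\|\frac um-g_k=(u-g_k)+(\|g_k\|-m)\frac um,$$

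which has norm at most $2\|u-g_k\|+c_0/v_i$. Average with weights $\phi_i$ and use $\sum_i\phi_i/v_i\le\kappa$. ∎

## B Proof for Theorem 4.1

The consensus bound is (1). At an iteration without noise, smoothness and Lemma A.2 give

$$F(\bar x^{k+1})\le F(\bar x^k)-\eta\|g_k\|+\eta(2\mathcal E_k+\kappa c_0)+L\eta^2/2.\tag{2}$$

Insert $\mathcal E_k\le\Lambda\eta+4q^k\hat G$, sum over $k<K$, and divide by $\eta K$. ∎

## C Escaping Saddle Points and Converging to a Second-order Stationary Point

Call a quantity *polynomial* if it is bounded by a fixed power of $Q\chi$. The ratios $\hat L/\sqrt{\rho\epsilon}$ and $\Delta\sqrt\rho/\epsilon^{3/2}$ are at least 1, and their product is at most $Q$, so both are polynomial. We take $C_0$ so large that each of the finitely many polynomial quantities below is at most $2^{\chi/8}$, and $\chi$ exceeds the absolute constants that occur.

Put $B=\tau\chi+1$. Definition 4.2 gives

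$$a\le\frac\ell{\chi^2},\qquad \gamma a^2=\frac{\epsilon_0\ell}{\chi^2},\qquad \epsilon_0\le\frac{\gamma\ell}{\chi^2},\qquad \frac\delta{8\Lambda}\le\eta\le\frac\delta{4\Lambda},\qquad B\eta\le\frac w\chi.\tag{3}$$

Since $\mathbb P(\|\xi\|>\chi)\le2e^{-\chi^2/4}$ for $\xi\sim\mathcal N(0,I/d)$, a union bound gives $\mathbb P(\mathcal A)\ge19/20$. We condition on $\mathcal A$. Different injections remain independent.

Call an iteration *settled* if it is not among the first $B$ of its period. At a settled iteration, the bound in Lemma A.1 is at most

$$\Lambda\eta+4\cdot2^{-\chi/2}(\hat G+\Lambda\chi\theta)\le3\delta/8,$$

because $(\hat G+\Lambda\chi\theta)/\delta$ is polynomial. Lemma A.2 and (2) then yield

$$LD_k\le\delta,\qquad \big\|\,\|g_k\|p_k-g_k\big\|\le\delta,\qquad F(\bar x^{k+1})\le F(\bar x^k)-\eta(\|g_k\|-2\delta).\tag{4}$$

Fix a period $1\le m\le M$. Write $z=z_m$, $H=\nabla^2F(z)$, $\lambda=-\lambda_{\min}(H)$ and $\bar\gamma=\max\{\gamma,2\lambda\}$. The averaged noise $\bar\xi=\theta\sum_i\phi_i\xi_i$ has norm at most $a/2$. Clipping therefore confines the average to the ball $\mathcal B$ of radius $2\ell$ about $z$ for the whole period. On this ball, $\nabla^2F\succeq-\bar\gamma I$. The first settled point is within $w/\chi$ of $z+\bar\xi$, and hence within $a$ of $z$.

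The injection can raise $F$ by more than an escape gains. The next lemma shows that this rise is quickly undone.

**Lemma C.1 (Recovery).** Let $J$ be the last $K_0/2$ iterations of the period. Then

$$F(z_{m+1})\le F(z)+8\bar\gamma a^2+2\delta\ell-\eta\sum_{k\in J}\|g_k\|.\tag{5}$$

*Proof.* Put $E_k=F(\bar x^k)-F(z)$, $r_k=\|\bar x^k-z\|$ and $E_*=8\bar\gamma a^2$. Consider a settled iteration with $r_k\le a$ and $E_k\ge E_*$. The Hessian bound gives

$$\langle g_k,\bar x^k-z\rangle\ge E_k-\bar\gamma a^2/2.$$

As $\delta\le\bar\gamma a$, this implies $\|g_k\|\ge7\delta$. By (4), $\eta\|g_k\|\le2(E_k-E_{k+1})$. With $h_k=\eta/\|g_k\|$, we also get

$$r_{k+1}^2\le r_k^2-2h_k\big(E_k-\tfrac32\bar\gamma a^2\big)+h_k\eta\|g_k\|\le r_k^2-2h_k\big(E_{k+1}-\tfrac32\bar\gamma a^2\big).$$

If $E_{k+1}\ge E_*$, then $r_{k+1}^2\le r_k^2-h_kE_{k+1}$. So both $r_k$ and $E_k$ decrease from the first settled point for as long as $E_k$ stays at least $E_*$.

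Divide $[E_*,\infty)$ into dyadic intervals $[E,2E)$. If $n$ of these steps have both endpoint values in one interval, Cauchy–Schwarz gives

$$(n\eta)^2\le\Big(\sum h_k\Big)\Big(\sum\eta\|g_k\|\Big)\le\frac{a^2}E\cdot2E .$$

At the first settled point, $E_k\le a(\hat G+2\ell LM)+La^2$. Its ratio to $E_*$ is polynomial, so at most $\chi$ intervals are met. Thus $E_k<E_*$ after at most $\chi(\sqrt2a/\eta+1)$ settled steps. By (3), this happens in the first half of the period. Summing (4) over the remaining steps proves (5). ∎

### C.1 Proof for Theorem 4.3

Now $\lambda\ge\gamma/2$. Assign to each settled step the duration

$$h_k=\eta/\max\{\delta,\|g_k\|\},$$

and interpolate the averages linearly. By (4) and $L\eta\le\delta$, the resulting path satisfies

$$\|\dot x(t)+\nabla F(x(t))\|\le3\delta\quad\text{for almost every }t.$$

Call the period *stuck* if its total duration is at least $T=\chi/\lambda$. We show that this has conditional probability at most $1/4$.

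Let $e$ be a unit eigenvector of $H$ for $-\lambda$. Before conditioning on $\mathcal A$, split the joint Gaussian injection into the scalar $\langle e,\bar\xi\rangle\sim\mathcal N(0,4w^2)$ and an independent remainder. Fix the remainder. Suppose two values of the scalar, at distance $w'>w$, both satisfy the bounds in $\mathcal A$ and give stuck periods.

The difference $u(t)$ of the two paths satisfies

$$\|u(0)-w'e\|\le2w/\chi,\qquad \|\dot u+Hu\|\le2\rho\ell\|u\|+6\delta .$$

Let $U=\max_{t\le T}\|\exp(-\lambda t)u(t)-w'e\|$. Since $\|\exp(-tH)\|=\exp(\lambda t)$, variation of constants gives

$$U\le\frac{2w}\chi+2\rho\ell T(w'+U)+\frac{6\delta}\lambda\le\frac{2w}\chi+\frac4\chi(w'+U)+\frac{12w}{\chi^2}.$$

Thus $U\le w'/2$ and $\|u(T)\|\ge\exp(\chi)w/2>4\ell$, as $\ell/w$ is polynomial. This is impossible for two paths in $\mathcal B$.

The stuck values therefore lie in an interval of length $w$, which has Gaussian probability at most $1/5$. Conditioning on $\mathcal A$ raises this to at most $1/4$.

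If the period is not stuck, Cauchy–Schwarz gives

$$\eta\sum_{k\in J}\max\{\delta,\|g_k\|\}=\sum_{k\in J}\frac{\eta^2}{h_k}\ge\frac{(\ell/2)^2}T=\frac{\lambda\ell^2}{4\chi}.$$

By (5) and (3), the expected change of $F$ is at most

$$16\lambda a^2+\frac52\delta\ell-\frac{3\lambda\ell^2}{16\chi}\le-\frac{\lambda\ell^2}{8\chi}\le-\epsilon_0\ell .\qquad∎$$

### C.2 Proof for Theorem 4.4

Let $I_m$ indicate that period $m$ contains an $(\epsilon,\gamma)$-SOSP at a settled iteration.

If $\lambda<\gamma/2$, then $\nabla^2F\succ-\gamma I$ on $\mathcal B$. In this case $I_m=0$ forces $\|g_k\|>\epsilon$ on $J$, and (5) gives a decrease of at least $\epsilon_0\ell/8$. If instead $I_m=1$, (5) bounds the increase by $\epsilon_0\ell/2$. Together with Theorem 4.3, this shows that for every value of $\lambda$,

$$\mathbb E[F(z_m)-F(z_{m+1})+\epsilon_0\ell I_m\mid\text{past},\mathcal A]\ge\epsilon_0\ell/8.\tag{6}$$

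Period 0 has no noise. Since $\|g_0\|^2\le2L\Delta$, smoothness and (4) give

$$F(z_1)-F_*\le2\Delta+L(B\eta)^2+2\delta\ell\le4\Delta .$$

Let $m_*$ be the first $m\ge1$ with $I_m=1$. Summing (6) up to $\min\{m_*,M\}$ gives

$$\mathbb E[\min\{m_*,M\}\mid\mathcal A]\le40\Delta/(\epsilon_0\ell).$$

Hence $\mathbb P(m_*>M\mid\mathcal A)\le1/20$. The number of iterations is $(M+1)K_0=O(\Lambda\Delta/(\epsilon_0\delta))$. Substituting $\delta$ gives the stated bound. When $\epsilon_0<\epsilon$, we have $\gamma^2<\chi^4\rho\epsilon$, so the second term absorbs the extra logarithms. The consensus bound is in (4). ∎

## D Proof for Theorem 4.5 and Corollary 4.7

### D.1 The Instance

For $(x,t)\in\mathbb R^3\times\mathbb R$, define

$$\psi(s)=\sqrt{s^2+r^2}-r,\qquad z(x)=(\psi(x_1)-D,\,x_2,\,x_3),\qquad \Phi(x)=g\sqrt{\|z(x)\|^2+r^2},$$

$$f_i(x,t)=v_i\Phi(x)+\mathbf 1_{\{i=1\}}NL_0t^2/2 .$$

Then $F=\Phi+L_0t^2/2$. By the chain rule, $\|\nabla\Phi\|\le g$, $\|\nabla^2\Phi\|\le Ag/r$ and $\|\nabla^3\Phi\|\le Ag/r^2$ for an absolute constant $A\ge1$. Choose

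$$g=16A\epsilon,\qquad r=\sqrt{Ag/\rho},\qquad D=\Delta/(2g).$$

Start at $x=0$ and $t=t_0:=\epsilon/L_0$. For small $c$, we have $Ag/r\le L_0$ and $D\ge120r$, and the initial gap is at most $gD+\epsilon^2/(2L_0)\le\Delta$. So all the assumptions hold, with $\rho_i=v_i\rho$.

Suppose $\|z\|\ge r$ and $\|\nabla\Phi\|\le\epsilon$. Put $n=z/\sqrt{\|z\|^2+r^2}$, so that $\nabla\Phi=g(\psi'n_1,n_2,n_3)$. Since $\|n\|^2\ge1/2$ and $\epsilon/g\le1/10$, we get $|n_1|\ge0.7$ and $|\psi'|\le1/7$. Thus $|x_1|<r$ and $n_1<0$, and

$$\partial_{11}\Phi\le\frac gr\big(n_1(1-\psi'^2)^{3/2}+\psi'^2\big)<-\frac g{2r}=-2\sqrt{\rho\epsilon}.$$

So the starting point is an $\epsilon$-strict saddle. Moreover, every $\epsilon$-SOSP has $|t|\le t_0$ and $\|z\|<r$. The latter puts $x$ within $3r\le D/40$ of one of the points $(\pm D,0,0)$.

Without clipping, the $x$-block and the $t$-block of the algorithm evolve separately.

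### D.2 The Average Moves Slowly

In the $x$-block, let $G^s$ have rows $v_i\nabla\Phi(x_i^s)$. The tracker recursion gives

$$\sum_{s<k}y^s=\sum_{s<k}C^{k-1-s}G^s.$$

Since $C$ is nonnegative and $Cv=v$, it follows that $\|\bar x^k-W^k\|\le\alpha N\mu gk$, where $W^k$ is the accumulated averaged noise. Put

$$\bar\alpha=\alpha NL_0,\qquad k_*=\frac{D}{40\alpha N\mu g}=\frac{L_0\Delta}{80\,\bar\alpha\mu g^2}.$$

An SOSP at a time $k\le k_*$ requires $W^k$ to lie within $D/20$ of $(\pm D,0,0)$. The sequence $W^k$ has the law of a three-dimensional Brownian motion observed at fixed times. Such a motion ever hits a given one of these balls with probability $1/20$. So an SOSP occurs by time $k_*$ with probability at most $1/10$.

If $\bar\alpha\le24b$, this proves the theorem.

### D.3 Larger Stepsizes Diverge

Let $\bar\alpha>24b$, and note that $b\ge1$ because $\phi^\top C\pi=\phi^\top\pi$. The $t$-block is linear. Let $\mathbf t^k\in\mathbb R^N$ be its vector of means, and let $u^k$ be $\alpha$ times the mean tracker. Then $\mathbf t^0=t_0\mathbf 1$, $u^0=\bar\alpha t_0e_1$, and

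$$\mathbf t^{k+1}=R\mathbf t^k-u^k,\qquad u^{k+1}=Cu^k+\bar\alpha(\mathbf t_1^{k+1}-\mathbf t_1^k)e_1 .$$

Write $s_k=|u_1^k|$. We claim that

$$\max_i|\mathbf t_i^k|\le\frac{s_k}8,\qquad \sum_{i>1}|u_i^k|\le\frac{s_k}4,\qquad \sum_{i>1}\phi_i|u_i^k|\le\frac{\phi_1s_k}4 .$$

These bounds hold at $k=0$. If they hold at $k$, then $|\mathbf t_1^{k+1}-\mathbf t_1^k|\ge3s_k/4$, and so

$$s_{k+1}\ge(3\bar\alpha-5)s_k/4\ge12b\,s_k.$$

At time $k+1$, the three left sides are at most $11s_k/8$, $5s_k/4$ and $5b\phi_1s_k/4$. This proves the claim.

The mean $m_k=\phi^\top\mathbf t^k$ has increments of magnitude between $\frac34\phi_1s_k$ and $\frac54\phi_1s_k$. The last increment dominates, so for $k\ge1$,

$$|m_k-t_0|\ge\tfrac12\phi_1s_{k-1}\ge\tfrac12\phi_1\bar\alpha t_0\,12^{k-1}\ge\phi_1\bar\alpha k\,2^{k-2}t_0 .$$

For $k>k_*$ and small $c$, the hypothesis on $\epsilon$ gives $\phi_1\bar\alpha k\ge800$. Thus $m_k$ is at distance at least $100\cdot2^kt_0$ from $[-t_0,t_0]$.

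The average $\bar t^{\,k}$ is Gaussian with mean $m_k$, possibly degenerate. Any Gaussian density at distance $y$ from its mean is at most $1/y$. Therefore

$$\sum_{k>k_*}\mathbb P(|\bar t^{\,k}|\le t_0)\le1/50.$$

The probability of ever visiting an SOSP is at most $1/10+1/50<1/8$. ∎

### D.4 Proof for Corollary 4.7

For doubly stochastic weights, $\mu=\phi_1=1/N$ and $b=\kappa=1$. The instance has $\hat L\le2L_0$ and $\hat G\le\epsilon$.

On the drifting path, detailed balance gives $\pi_i=2^{-i}/(1-2^{-N})$, $\phi_i=\pi_{N+1-i}$ and $\tilde C=P$. Hence

$$\mu=\Theta(N2^{-N}),\qquad b\le2,\qquad \phi_1/\mu\ge1/N,\qquad v_1\ge N/2.$$

So $\hat L\le2L_0$ and $\hat G\le2\epsilon$, and $\epsilon$ need only be polynomially small in $N$.

To bound $\tau$, drive copies of the walk from all starting states by the same moves. Their order is preserved, so they have all met once the copy from $N$ reaches 1. This takes at most $4N$ steps in expectation. Markov's inequality gives $\tau\le16N$.

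In both cases $\zeta=\epsilon$. Apply Theorems 4.4, 4.5 and 4.6 with $d=4$. ∎

## E Proof for Theorem 4.6

Define $\chi$ and $\ell$ as before, now with $Q=2Nd\tau(1+\zeta/\epsilon)L\Delta/(\mu\epsilon^2)$. Set

$$\beta=\frac1{\chi^2\tau},\qquad \alpha=\frac\beta{\tau^2NL},\qquad h=\alpha N\mu,\qquad K_0=\Big\lceil\frac{2\chi}{h\gamma}\Big\rceil+1,\qquad \theta=2^{-\chi/4}h\epsilon .$$

For a nonnegative sequence $a_k$, write $a_k^*=\max_{t\le k}q^{(k-t)/2}a_t$. Then $(a^*)^*=a^*$ and $\sum_{s\ge0}q^sa_{k-s}\lesssim\tau a_k^*$.

The next lemma will be applied both to one run and to the difference of two runs.

**Lemma E.1.** For $k\ge-1$, let

$$X^{k+1}=RX^k-\alpha Y^k+\Xi^k,\qquad Y^{k+1}=CY^k+\Gamma^{k+1}-\Gamma^k,$$

where $X^{-1}$ has equal rows and $Y^{-1}=\Gamma^{-1}=0$. Put $\bar X=\phi^\top X$, $\bar\Xi=\phi^\top\Xi$ and $\bar\Gamma=\frac1N\sum_j\Gamma_j$. Define $V_k$ and $D_k$ from $X$ as before. Suppose that, for some $\vartheta_k\ge0$,

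$$\frac1N\sum_j\|\Gamma_j^{k+1}-\Gamma_j^k\|\le L(V_k+\vartheta_k).$$

With $\omega=\big(\|\bar\Xi\|+\tau\max_i\|\Xi_i-\bar\Xi\|+\vartheta\big)^*$, we have

$$V_k\lesssim h\|\bar\Gamma^k\|+\omega_k,\qquad D_k\lesssim\beta\|\bar\Gamma^k\|/L+\omega_k,$$

$$\|\bar X^{k+1}-\bar X^k-\bar\Xi^k+h\bar\Gamma^k\|\lesssim\beta\big(h\|\bar\Gamma^k\|+\omega_k\big).$$

*Proof.* Let $Z=(V+\vartheta)^*$. Unrolling $Y$ and summing the increments of $\bar\Gamma$ give

$$\sum_i\|Y_i^k-v_i\bar\Gamma^k\|+\sum_i\|Y_i^k-Y_i^{k-1}\|\lesssim\tau NLZ_k,\qquad \|\bar\Gamma\|_k^*\le\|\bar\Gamma^k\|+O(\tau LZ_k).\tag{7}$$

Since $\alpha\phi^\top v=h$, the last quantity in the lemma is $O(\beta Z_k)$. Next, with all inputs zero before time $-1$,

$$X^k-\mathbf 1\bar X^k=\sum_{s\ge0}(R^s-\mathbf 1\phi^\top)(\Xi-\alpha Y)^{k-1-s}.\tag{8}$$

By (7), the rows of (8) change by $O(\omega_k+\beta Z_k)$ between $k$ and $k+1$. Hence $V_k\lesssim h\|\bar\Gamma^k\|+\omega_k+\beta Z_k$.

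Take starred maxima, use (7) and $h\tau L\le\beta$, and absorb the $\beta Z_k$ terms. This gives $Z_k\lesssim h\|\bar\Gamma^k\|+\omega_k$, and with it the first and third claims. Finally, (7) and (8) give $D_k\lesssim\omega_k+\alpha\tau N(\|\bar\Gamma^k\|+\tau LZ_k)$, which proves the second. ∎

**Descent.** Put $P_0=\gamma\ell^2/\chi^2$, and let $M$ be a large constant multiple of $\Delta/P_0$, rounded up. Condition on $\mathcal A$.

Apply the lemma to the run itself, with $\Gamma$ the local gradients, $\vartheta_{-1}=\zeta/L$ and $\vartheta_k=0$ for $k\ge0$. As $\|\bar\Gamma^k-g_k\|\le LD_k$, we obtain

$$\bar x^{k+1}=(\bar x^k-hg_k+b_k)+b_k',\qquad \|b_k\|\le h\|g_k\|/4,\qquad \|b_k'\|\le\|\bar\Xi^k\|+O(\beta\omega_k).$$

The step in parentheses decreases $F$ by at least $h\|g_k\|^2/2$.

In period 0,$$\sum_k\|b_k'\|\lesssim\beta\tau\zeta/L\le\zeta/L.$$

Afterwards, $\omega_k\lesssim\tau\chi\theta+2^{-\chi/2}\zeta/L$, which is $2^{-\chi/4}h\epsilon$ times a polynomial quantity. The function $\sqrt{F-F_*}$ is $\sqrt{L/2}$-Lipschitz, so $F-F_*\lesssim\Delta$ throughout. In particular, all gradients encountered are $O(\sqrt{L\Delta})$.

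In each period $m\ge1$, the terms $b'_k$ therefore have total length at most $\ell/2$ and change $F$ by at most $P_0/100$. With $S=h\sum_k\|g_k\|^2$, summed over the period,

$$F(z_{m+1})\le F(z_m)-\frac S2+\frac{P_0}{100},\qquad \|\bar x^k-z_m\|\le2\sqrt{hK_0S}+\frac\ell2.\tag{9}$$

Call the period *slow* if $S\le P_0$. Since $2\chi\le h\gamma K_0\le3\chi$, a slow period stays within $\ell$ of $z_m$. It also contains a point with gradient norm at most $\gamma\ell\le\epsilon$.

Define $H,\lambda,e$ at $z_m$ as in Appendix C. If $\lambda<\gamma/2$, that point is an $\epsilon$-SOSP.

**Coupling.** Suppose $\lambda\ge\gamma/2$. Split the injection into a common shift of all agents along $e$ and an independent remainder. The shift has standard deviation $2w$, where now $w=\theta/(2\sqrt{Nd})$. Fix the remainder, and suppose two shifts at distance $w'>w$ both respect $\mathcal A$ and give slow periods.

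In both runs $\|g_k\|\le3L\ell$. By Lemma E.1, all agents stay within $O(\ell)$ of $z_m$ and move by $O(hL\ell)$ per step.

Let $X,Y,\Gamma$ now denote the differences between the runs, indexed so that $X^{-1}=0$ and every row of $\Xi^{-1}$ is $w'e$. Put

$$A=1+h\lambda,\qquad T=\Big\lceil\frac\chi{h\lambda}\Big\rceil\le K_0-1,\qquad U=\max_{0\le k<T}A^{-k}\max_j\|X_j^k\| .$$

We have $\Gamma_j^k=H_j^kX_j^k$, where $H_j^k$ is the average of $\nabla^2f_j$ on the segment between the two iterates. These matrices satisfy

$$\|H_j^k-\nabla^2f_j(z_m)\|\lesssim\rho_j\ell,\qquad \|H_j^{k+1}-H_j^k\|\lesssim\rho_jhL\ell .$$

So the lemma applies with $\omega_k\lesssim q^{k/2}w'+h\rho\ell A^kU$. Also, $\|\bar\Gamma^k-H\bar X^k\|\le LD_k+O(\rho\ell A^kU)$. It follows that $\bar X^{k+1}=(I-hH)\bar X^k+\nu_k$, where

$$\|\nu_k\|\lesssim\beta h\|H\bar X^k\|+\beta q^{k/2}w'+h\rho\ell A^kU.\tag{10}$$

Let $E=\sum_{k<T}A^{-k}\|\nu_k\|$. Since $\|I-hH\|=A$,

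$$\|\bar X^k-A^kw'e\|\le A^kE\qquad(k\le T).$$

The bound on $D_k$, together with $\|\bar\Gamma^k\|\le LA^kU$, then gives $U\lesssim w'+E$.

Diagonalizing $H$ shows that $A^{-s}\|hH(I-hH)^s\|\le(s+1)^{-1}+h\lambda$. Therefore

$$\sum_{k<T}hA^{-k}\|H\bar X^k\|\le(1+\log T+h\lambda T)(w'+E)\lesssim\chi(w'+E).$$

Summing (10) now gives

$$E\lesssim(\beta\chi+\beta\tau+\rho\ell hT)(w'+E)\lesssim(w'+E)/\chi .$$

Thus $E\le w'/2$ and $\|\bar X^T\|\ge2^\chi w/2>2\ell$, contradicting slowness. As in Section C.1, the period is slow with conditional probability at most $1/4$.

**Counting periods.** Let $I_m$ indicate a visit to an $\epsilon$-SOSP in period $m$. By (9), in both curvature cases,

$$\mathbb E[F(z_m)-F(z_{m+1})+P_0I_m\mid\text{past},\mathcal A]\ge P_0/4 .$$

The stopping argument of Section C.2 gives a visit within $M$ periods with probability at least $9/10$. The number of iterations is

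$$(M+1)K_0=\tilde O\Big(\frac\Delta{h\epsilon^2}\Big)=\tilde O\Big(\frac{\tau^3L\Delta}{\mu\epsilon^2}\Big).\qquad∎$$
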